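# The Cost of Efficient Assignment with Interdependent Valuations and Externalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study efficient assignment among $n$ buyers who observe private signals about a finite state. Their valuations and externality costs are bounded, state dependent and private, and there is no prior on them. Daddario, McLean and Postlewaite proposed a two-stage mechanism for this problem.

For finite signal sets and a full-support prior, we give a necessary and sufficient condition for efficient implementation. Under it, a modified two-stage game makes honesty optimal at every information set, against all second-stage strategies of opponents who are honest in stage 1.

For conditionally i.i.d. signals from a finite set, we find the least worst-case subsidy among all efficient, incentive compatible, ex post individually rational mechanisms. Its order is $n^{2\gamma+1/2}e^{-Cn}$, where $C$ is the least Chernoff information between two states and $\gamma\in[1/2,1)$ is the associated parameter.

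For conditionally i.i.d. signals with positive densities on an arbitrary space, exact Bayesian implementation is possible once there are at least as many buyers as states. The least subsidy then tends to zero if and only if likelihood ratios are bounded. With two states and a Gaussian location signal, it has order $n^3$.

## 1 Introduction

A regulator who licenses frequency bands wants each band to go to the firm that uses it best, net of interference. Every firm knows how its own revenue and interference costs depend on an uncertain state, such as the fate of pending legislation, and every firm has some evidence about that state. A firm may gain by distorting its evidence, because the price it faces depends on what the bands are thought to be worth to its rivals. If no firm may be left worse off than by staying out, honest evidence must be paid for. We ask when it can be bought, and at what cost.

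Daddario, McLean and Postlewaite (2023), henceforth DMP, reward signal reports with a scoring rule, post the resulting posterior, and then run a Vickrey–Clarke–Groves (VCG) mechanism. Their main theorem gives a truthful equilibrium when signal sets are finite and distinct signals induce distinct beliefs about the other signals. They cannot establish sequential rationality after a buyer has lied. For conditionally i.i.d. signals, they bound total rewards by $O(n^{-k})$ for every $k$. We strengthen these results in three ways.

Theorem 1 identifies exactly the finite, full-support priors that permit efficient implementation. For these priors it obtains sequential rationality at every information set, although no buyer has beliefs about the others' payoff functions.

Theorem 2 determines the least worst-case subsidy, up to a constant factor, for conditionally i.i.d. signals from a finite set. The lower bound covers every mechanism that is efficient, incentive compatible and ex post individually rational at all payoff profiles. Our game attains it when the posterior is not posted.

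Theorem 3 treats conditionally i.i.d. signals with positive densities on an arbitrary space. A different mechanism gives exact Bayesian implementation. The least subsidy is exponentially small if likelihood ratios are bounded, and it diverges otherwise.

Two dominance claims in DMP need qualification. Honesty cannot in general be optimal against arbitrary *first-stage* strategies (Section 4.5). Also, when the posterior is posted, vanishing rewards cannot in general make honesty optimal against arbitrary *second-stage* strategies (Section 5). Neither point affects their conclusion that honesty is a Nash equilibrium. These comments, and all numbered references to DMP, concern the arXiv version dated March 15, 2023, rather than the later revision issued as PIER Working Paper 23-009.

## 2 Related Work

DMP build on McLean and Postlewaite (2004, 2015, 2017), who show that small rewards restore incentives when agents are informationally small. The 2015 paper shows that aggregate rewards vanish in conditionally independent models with finite signal sets, and some exponential rate is implicit in that argument. We know of no earlier determination of the optimal rate, and of no matching lower bound. The 2017 paper obtains a perfect Bayesian equilibrium when payoff functions are commonly known. We dispense with that knowledge by letting buyers report their signals again. Re-reporting is used in dynamic mechanism design by Kakade, Lobel and Nazerzadeh (2013).

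Rewards based on correlated reports go back to Crémer and McLean (1988), and our scoring rules are of the kind used by Miller, Resnick and Zeckhauser (2005). The necessity part of Theorem 1 is in the spirit of Jehiel and Moldovanu (2001) and of the "beliefs determine preferences" property of Neeman (2004).

With continuous types, McAfee and Reny (1992) obtain approximate surplus extraction, and Miller, Pratt, Zeckhauser and Johnson (2007) obtain approximate incentive compatibility. Mezzetti (2004), Liu (2018) and Bergemann et al. (2024) obtain exact efficiency from information that arrives after the allocation. The last of these is closest to Theorem 3: it evaluates VCG transfers at an external estimator of the state, unbiased or consistent. We have only the reports that determine the allocation. We therefore combine an unbiased estimator with expected externality payments in the manner of d'Aspremont and Gérard-Varet (1979).

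Two of our tools are standard. Lemma B is a tilting estimate in the style of Chernoff (1952) and Bahadur and Ranga Rao (1960). Lemma C is payoff equivalence, as in Holmström (1979) and Williams (1999). We prove both in the form needed.

## 3 Preliminaries

### 3.1 States, Signals and Payoffs

The model is that of DMP. There are $n\ge2$ buyers, $n$ objects, and a set $\Theta$ of $m\ge2$ states. We write $\|\cdot\|$ for the 1-norm and $\|\cdot\|_2$ for the 2-norm. The set $Z$ of assignments consists of the $n\times n$ zero-one arrays whose row and column sums are at most one. The subset $Z_{-i}$ consists of those that leave buyer $i$ unmatched.

In state $\theta$, buyer $i$ values object $j$ at $u_{ij}(\theta)$, and supplying it costs the seller $v_{ij}(\theta)$. While holding $j$, the buyer suffers $c_{ij}^{pq}(\theta)$ if buyer $p\ne i$ holds object $q\neq j$. All these numbers lie in $[0,M]$. The *payoff type* of $i$ is $t_i=(u_i(\theta),c_i(\theta))_{\theta\in\Theta}$, and $T_i$ is the set of all such arrays. Put

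$$f_i(z;t_i,\theta)=\sum_j\Big[u_{ij}(\theta)-\sum_{p\ne i}\sum_{q\ne j}c_{ij}^{pq}(\theta)z_{pq}\Big]z_{ij},\qquad v_i(z;\theta)=\sum_jv_{ij}(\theta)z_{ij},$$

and $g_i=f_i-v_i$. Replacing $\theta$ by $\pi\in\Delta(\Theta)$ means taking the expectation under $\pi$. Since $f_i\in[-(n-1)M,M]$ and $v_i\in[0,M]$,

$$|f_i(z;t_i,\pi)-f_i(z;t_i,\pi')|\le \tfrac{nM}{2}\|\pi-\pi'\|,\qquad |v_i(z;\pi)-v_i(z;\pi')|\le \tfrac M2\|\pi-\pi'\|.\tag{1}$$

The maximal surplus, with and without buyer $i$, is

$$W(t,\pi)=\max_{z\in Z}\sum_kg_k(z;t_k,\pi),\qquad W_{-i}(t,\pi)=\max_{z\in Z_{-i}}\sum_kg_k(z;t_k,\pi).$$

### 3.2 Stochastic Structure

Buyer $i$ observes a signal $b_i\in B_i$. Until Section 5, the set $B=\prod_iB_i$ is finite and the prior $P$ on $\Theta\times B$ has full support. The posterior on $\Theta$ given $b$ is $\rho(b)$, with coordinates $\rho_\theta(b)$. The law of $b_{-i}$ given $b_i$ is $P_{-i}(\cdot|b_i)$.

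We call $P$ *separating* if, for all $i$ and all $b_i,r_i\in B_i$,

$$P_{-i}(\cdot|b_i)=P_{-i}(\cdot|r_i)\quad\Longrightarrow\quad\rho(b_i,b_{-i})=\rho(r_i,b_{-i})\ \text{ for all }b_{-i}.$$

DMP assume that the equality on the left never holds for $b_i\ne r_i$.

### 3.3 Informational Assumptions

The prior $P$, the costs $v$ and the bound $M$ are public. Only buyer $i$ knows $(b_i,t_i)$. There is no prior on payoff types, so incentive constraints must hold at every profile $t$.

### 3.4 The implementation problem

A *mechanism* maps reports $(r,t')$ to an assignment $z=\varphi(r,t')$, possibly random, and to transfers $y_i(r,t')$ from the authority to the buyers. Each buyer pays his seller's expected cost at the reported posterior. If the true signals are $b$, buyer $i$ therefore obtains

$$f_i(z;t_i,\rho(b))-v_i(z;\rho(r))+y_i(r,t'),$$

averaged over any randomization. The *deficit* is $\sum_iy_i$.

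**Definition 1.** A mechanism is *admissible* if it has the following properties at every $t$.

1. *Efficiency.* For every $b$, the assignment $\varphi(b,t)$ attains $W(t,\rho(b))$.
2. *Ex post individual rationality.* For every $b$, honest reporting gives each buyer a nonnegative payoff.
3. *Incentive compatibility.* For every $i$ and $b_i$, if the others are honest, the report $(b_i,t_i)$ maximizes $i$'s expected payoff given $b_i$.

By the revelation principle, this covers any game, with any number of stages, in which strategies depending on $(b_i,t_i)$ form an efficient, ex post individually rational equilibrium at every $t$. The *least subsidy* is

$$S(P,v)=\inf_{\text{admissible mechanisms}}\ \sup_t\ E\sum_iy_i(b,t).$$

## 4 The two-stage Implementation Game

### 4.1 Preliminaries

A *bid* of buyer $k$ is a function of the form $G_k(z)=f_k(z;t_k,\pi)-v_k(z;\pi')$. Given bids, the VCG rule selects $\hat z$ to maximize $\sum_kG_k$, breaking ties by a fixed order. It pays buyer $i$

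$$\tau_i=\sum_{k\ne i}G_k(\hat z)-\max_{z\in Z_{-i}}\sum_{k\ne i}G_k(z).$$

Deleting $i$'s match from $\hat z$ lowers no other buyer's bid. Also, $G_i\le M$, and $G_i$ vanishes on $Z_{-i}$. Hence

$$\tau_i\le0,\qquad G_i(\hat z)+\tau_i=\max_{Z}\sum_kG_k-\max_{Z_{-i}}\sum_kG_k\in[0,M].\tag{2}$$

As in any Groves mechanism, it is optimal for a buyer to bid his true payoff from each assignment, whatever the other bids are.

### 4.2 A two-stage game

Fix a *reward system*, that is, functions $\xi_i:B\to\mathbb R_+$.

**Stage 1.** Each buyer $i$ reports a signal $r_i$. In the *open game*, the mechanism then posts $\rho(r)$. In the *sealed game*, it posts nothing.

**Stage 2.** Each buyer $i$ reports a payoff type $t_i'\in T_i$ and a signal $s_i\in B_i$, which may differ from $r_i$. The VCG rule is applied to the bids

$$G_i(z)=f_i\big(z;t_i',\rho(s_i,r_{-i})\big)-v_i\big(z;\rho(r)\big).\tag{3}$$

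Buyer $i$ then pays $v_i(\hat z;\rho(r))$ to his seller and receives $\tau_i+\xi_i(r)$.

The report $s_i$ enters only the bid of buyer $i$. Requiring $s_i=r_i$ in the open game gives the game of DMP, with payoff reports confined to $T_i$.

### 4.3 Strategies and Equilibria in the two-stage Game

A second-stage information set of buyer $i$ records $t_i$, $b_i$, $r_i$ and whatever was posted. The *truthful strategy* reports $b_i$ in stage 1. It reports $(b_i,t_i)$ at every second-stage information set, including those with $r_i\ne b_i$.

Beliefs about $(\theta,b_{-i})$ are obtained by conditioning $P$ on $b_i$ and, if $\pi$ was posted, on the event $\rho(r_i,b_{-i})=\pi$. By full support, this is well defined at every information set. These strategies and beliefs form the *truthful assessment*.

**Definition 2.** The truthful assessment is a *perfect sequential dominant strategy assessment* if the following holds for every $i$ and $t_i$. Whenever the other buyers are honest in stage 1, and whatever their second-stage strategies, the truthful strategy is optimal for $i$ at every one of his information sets.

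Such an assessment is a perfect Bayesian equilibrium at every payoff profile, and a buyer can verify his own incentives knowing nothing about $t_{-i}$. Its outcome is efficient. By (2), it is also ex post individually rational, with deficit at most $\sum_i\xi_i$.

### 4.4 The Main Result

**Theorem 1.** *Let $B$ be finite and let $P$ have full support. The following are equivalent.*

*(a) $P$ is separating.*

*(b) There is a reward system, depending only on $P$ and $M$, under which the truthful assessment is a perfect sequential dominant strategy assessment for every $v$, in both the open and the sealed game.*

*(c) An admissible mechanism exists when $v=0$.*

The proof, in Section 6, has three steps.

*Step 1.* By setting $s_i=b_i$, a buyer has his payoff function evaluated at the true posterior, even after a lie. He thus has an optimal second-stage message that does not depend on the other bids.

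*Step 2.* A first-stage lie gains at most $M$, so a scoring rule deters it.

*Step 3.* If $P$ is not separating, three types of one buyer have inconsistent incentive constraints.

### 4.5 Remarks

Definition 2 supplies the off-path rationality that DMP leave open in their Sections 4.5 and 8. It assumes that opponents are honest in stage 1. Part (ii) of DMP's Definition 2, read literally, allows any first-stage behavior. That requirement cannot be met for all payoff types if some buyer's signal, say buyer 1's, can move the posterior.

To see this, consider their game with $v=0$. Let buyer 1 value object 1 at $M$ in every state, with all his other entries zero. Let the others send a fixed $r_{-1}$ regardless of their signals. If they then report zero payoff types, the report $r_1$ earns buyer 1 the amount $M+\xi_1(r_1,r_{-1})$. Honesty for every signal forces $\xi_1(\cdot,r_{-1})$ to be constant. If buyer 2 instead reports value $M$ for object 1 in state $\theta$ alone, then $r_1$ earns $M-M\rho_\theta(r_1,r_{-1})+\xi_1(r_1,r_{-1})$. So $\rho_\theta(\cdot,r_{-1})$ must also be constant, for every $\theta$ and $r_{-1}$.

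## 5 The problem for large n

**Definition 3.** A *conditionally i.i.d. model* consists of a full-support prior $\lambda$ on $\Theta$, a measurable signal space $X$, and strictly positive densities $Q(\cdot|\theta)$ with respect to a common measure on $X$. Given $\theta$, the $n$ signals are independent with density $Q(\cdot|\theta)$. Distinct states have distinct signal laws.

The last requirement is a normalization. States with the same law keep the same relative posterior weights, so they can be merged by averaging payoffs. Write $P^n$ for the joint law of the state and the signals, and put

$$S_n=\sup_vS(P^n,v).$$

When $X$ is infinite, we require mechanisms to be measurable in the signals and to have finite conditional expected transfers.

Let $E_\theta$ and $P_\theta$ denote expectation and probability given $\theta$. For an ordered pair of distinct states $(\theta,\eta)$, put

$$\Lambda_{\theta\eta}(x)=\frac{Q(x|\eta)}{Q(x|\theta)},\qquad\psi_{\theta\eta}(a)=E_\theta\big[\Lambda_{\theta\eta}^{\,a}\big]\quad(0\le a\le1).$$

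The function $\psi_{\theta\eta}$ is continuous and strictly convex, and it equals 1 at both endpoints. It therefore has a unique minimizer $\gamma_{\theta\eta}\in(0,1)$. The number $C_{\theta\eta}=-\log\psi_{\theta\eta}(\gamma_{\theta\eta})>0$ is the *Chernoff information* of the pair. Define

$$C=\min_{\theta\ne\eta}C_{\theta\eta},\qquad\gamma=\max\{\gamma_{\theta\eta}:C_{\theta\eta}=C\},\qquad\varepsilon_n=n^{2\gamma+1/2}e^{-Cn}.$$

Since $C_{\eta\theta}=C_{\theta\eta}$ and $\gamma_{\eta\theta}=1-\gamma_{\theta\eta}$, we have $\gamma\in[1/2,1)$. From now on, $K$ denotes a positive constant that depends only on $(\lambda,Q)$ and may change from line to line.

**Theorem 2.** *Consider a conditionally i.i.d. model with $X$ finite.*

*(a) For every $n\ge2$ there is a reward system, with $\sum_i\xi_i(r)\le KM\varepsilon_n$ for all $r$, under which the truthful assessment is a perfect sequential dominant strategy assessment of the sealed game for every $v$.*

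*(b) For $v=0$ and all large $n$, there is a payoff profile at which every admissible mechanism has expected deficit at least $M\varepsilon_n/K$.*

*In particular, $M\varepsilon_n/K\le S_n\le KM\varepsilon_n$ for all large $n$.*

For example, with two states and a binary signal that is correct with probability $p\in(1/2,1)$, the least subsidy has order $Mn^{3/2}\big(4p(1-p)\big)^{n/2}$. The theorem does not need condition (ii) of DMP's Definition 3. The power $2\gamma$ reflects the externalities: there are about $n^2$ of them, so a state can affect prices substantially when its posterior probability is only $n^{-2}$.

**Why the game is sealed.** Take two states, $X=\{0,1\}$ and $v=0$. Let each buyer $k$ value object $k$ at $M$ in both states, with all other entries zero. A posted posterior reveals $J=\sum_kr_k$.

Fix a buyer $i$. Suppose each opponent $k$ is honest in stage 1 and reports his true valuations in stage 2, together with the state-independent externality $c_{kk}^{ii}=Mb_k/J$. If $J=0$, he reports $c_{kk}^{ii}=M/(n-1)$. These externalities sum to $M$ when $r_i=0$ and to $M-M/J$ when $r_i=1$. Buyer $i$'s VCG payoff is thus $0$ in the first case and at least $M/n$ in the second.

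Honesty therefore requires $E[\xi_i|b_i=0]\ge M/n$. As $i$ was arbitrary,

$$E\sum_i\xi_i\ge M\Pr(b_1=0)\quad\text{for every }n.$$

The example applies both to our open game and to DMP's game. The Lipschitz estimate behind their Theorem 2 requires that opponents' payoff reports not react to the posted posterior. Sealing guarantees this.

**Theorem 3.** *Consider a conditionally i.i.d. model with arbitrary $X$.*

*(a) For every $n\ge m$ and every $v$, there is an admissible mechanism whose deficit never exceeds $KMn^3$.*

*(b) If every $\Lambda_{\theta\eta}$ is bounded, the deficit of this mechanism never exceeds $KMn^{5/2}e^{-Cn}$, and $S_n\ge M\varepsilon_n/K$ for all large $n$.*

*(c) If some $\Lambda_{\theta\eta}$ is unbounded, then $S_n\ge Mn/K$ for all large $n$.*

*(d) If $m=2$ and the likelihood ratio takes every positive value, then $S_n\ge Mn^3/K$ for all large $n$.*

Thus $S_n\to0$ if and only if likelihood ratios are bounded. Part (d) covers two normal distributions with equal variances and different means. There the least subsidy has order $Mn^3$, although total surplus never exceeds $Mn$.

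## 6 Proof of Theorem 1

### 6.1 A Preparatory Lemma

Define

$$D_i(b,r_i)=\max\|\rho(r_i,b'_{-i})-\rho(b_i,b'_{-i})\|,$$

where $b'_{-i}$ ranges over the profiles that differ from $b_{-i}$ in at most one coordinate.

**Lemma A.** *Fix true signals $b$, first-stage reports $r=(r_i,b_{-i})$, and any second-stage messages of $i$'s opponents. Then $(b_i,t_i)$ is an optimal second-stage message for $i$. His resulting payoff before the reward, $V_i(r_i)$, lies in $[0,M]$. If the opponents' second-stage messages are held fixed as $r_i$ varies, then*

$$|V_i(r_i)-V_i(b_i)|\le M\min\{1,\,2n^2D_i(b,r_i)\}.$$

**Proof.** By (3), the message $(b_i,t_i)$ produces the bid $f_i(z;t_i,\rho(b))-v_i(z;\rho(r))$. This is $i$'s true payoff from $z$. His second-stage message affects neither the other bids nor his reward, so this message is optimal. By (2), $V_i(r_i)\in[0,M]$.

Now change $i$'s first-stage report from $b_i$ to $r_i$. Each posterior appearing in (3) moves by at most $D=D_i(b,r_i)$. By (1), each bid moves by at most $(n+1)MD/2$. Each of the two maxima in (2) therefore moves by at most $n(n+1)MD/2$, and their difference moves by at most $2n^2MD$. ∎

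We also use the quadratic scoring rule. For a distribution $p$ on a finite set and a point $x$ of that set, let $\mathrm{sc}(p,x)=2-\|p-\mathbf 1_x\|_2^2\in[0,2]$. Expanding the square gives

$$\sum_xp(x)\big[\mathrm{sc}(p,x)-\mathrm{sc}(p',x)\big]=\|p-p'\|_2^2.\tag{4}$$

### 6.2 Proof of Theorem 1

*Part 1: (a) implies (b).* Put $\xi_i(r)=\delta\,\mathrm{sc}(P_{-i}(\cdot|r_i),r_{-i})$. Choose $\delta$ so that

$$\delta\|P_{-i}(\cdot|b_i)-P_{-i}(\cdot|r_i)\|_2^2\ge M$$

whenever these two beliefs differ.

At any second-stage information set, the state has law $\rho(b)$ conditional on $b_{-i}$. By Lemma A, the truthful message is optimal for each $b_{-i}$, and hence in expectation.

Consider a first-stage report $r_i$ followed by this optimal continuation. If $P_{-i}(\cdot|r_i)\ne P_{-i}(\cdot|b_i)$, the lie costs at least $M$ in expected reward, by (4). It gains at most $M$, however the opponents react, because $V_i\in[0,M]$.

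If the two beliefs coincide, then (a) shows that the lie changes no posterior in (3) and does not change the posted posterior. It also leaves $\xi_i$ unchanged. It therefore gains nothing.

*Part 2: (b) implies (c).* Given reports $(r,t')$, run the sealed game with $s=r$. Every deviation in this mechanism is available in the game, so the mechanism is incentive compatible. It is efficient, and it is ex post individually rational by (2).

*Part 3: (c) implies (a).* Suppose that two signals $x,x'\in B_i$ induce the same belief $\mu$ on $B_{-i}$, but that for some state $\theta_0$ the functions

$$Y(b_{-i})=M\rho_{\theta_0}(x,b_{-i}),\qquad Y'(b_{-i})=M\rho_{\theta_0}(x',b_{-i})$$

differ. Choose $a\in(0,M)$ outside both ranges such that $I=\mathbf 1\{Y<a\}$ and $I'=\mathbf 1\{Y'<a\}$ differ somewhere.

Let one buyer $k\ne i$ value object 1 at $w(\theta)=M\mathbf 1\{\theta=\theta_0\}$. All other payoff entries are zero, except $i$'s value for object 1. Consider three types of $i$. Efficiency determines the last column of the table.

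| Type | Signal | Value in state $\theta$ | Receives object 1 when |
|---|---|---|---|
| 1 | $x$ | $a$ | $I=1$ |
| 2 | $x'$ | $a$ | $I'=1$ |
| 3 | $x$ | $(a+w(\theta))/2$ | $I=1$ |

Let $y^1,y^2,y^3$ be the $\mu$-expected transfers for these three reports. Types 1 and 3 receive object 1 on the same event, so incentive compatibility gives $y^1=y^3$. Type 2 must not imitate type 1, and type 3 must not imitate type 2. Therefore

$$E_\mu[aI']+y^2\ge E_\mu[aI]+y^1,\qquad E_\mu\big[\tfrac{a+Y}2I\big]+y^1\ge E_\mu\big[\tfrac{a+Y}2I'\big]+y^2.$$

Adding gives $E_\mu[(Y-a)(I'-I)]\le0$. But the integrand is zero where $I=I'$ and strictly positive elsewhere. Since $\mu$ has full support, this is a contradiction. ∎

## 7 Proof of Theorem 2

Finiteness of $X$ is used only in Section 7.2.

### 7.1 Preliminaries

For a pair $(\theta,\eta)$, write $L_n=L_n^{\theta\eta}=\prod_{k=1}^n\Lambda_{\theta\eta}(b_k)$. When a buyer $i$ is fixed, $L_{n-1}$ denotes the product over $k\ne i$. For bounded $F$, Bayes' rule gives

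$$E[\rho_\theta(b)F(b)\mid b_i=x]=P(\theta|x)\,E_\theta F(x,b_{-i}),\qquad E[\rho_\theta(b)F(b)]=\lambda(\theta)E_\theta F(b).\tag{5}$$

**Lemma B.** *Fix $\theta\neq\eta$, and write $\gamma'=\gamma_{\theta\eta}$ and $C'=C_{\theta\eta}$.*

*(i) For all $n\ge1$ and $\zeta>0$,*

$$E_\theta\min\{1,\zeta L_n\}\le K\zeta^{\gamma'}n^{-1/2}e^{-C'n}.$$

*(ii) There is $R>1$ such that, whenever $\log\zeta_n=o(\sqrt n)$, for all large $n$,*

$$P_\theta(1\le\zeta_nL_n\le R)\ge\zeta_n^{\gamma'}n^{-1/2}e^{-C'n}/K.$$

**Proof.** Let $\tilde P$ make the signals i.i.d. with density $e^{C'}\Lambda_{\theta\eta}^{\gamma'}Q(\cdot|\theta)$. Because $\gamma'$ is an interior minimizer of $\psi_{\theta\eta}$, the variable $\log\Lambda_{\theta\eta}$ has mean zero under $\tilde P$, and its moment generating function is finite near zero. It is not constant, so its variance $\sigma^2$ is positive.

The Berry–Esseen theorem (Feller 1971, Section XVI.5) gives a constant $K_0$ with the following property. For every $n$ and every interval, the $\tilde P$-probability that $\log L_n$ lies in the interval is within $K_0/\sqrt n$ of the interval's probability under $N(0,n\sigma^2)$.

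Put $Y=\log(\zeta L_n)$. Changing measure, we have for every $F\ge0$

$$E_\theta F(Y)=\zeta^{\gamma'}e^{-C'n}\,\tilde E\big[e^{-\gamma'Y}F(Y)\big].$$

For (i), take $F(Y)=\min\{1,e^Y\}$. The integrand on the right is then $\min\{e^{-\gamma'Y},e^{(1-\gamma')Y}\}$. The variable $Y$ falls in any unit interval with $\tilde P$-probability at most $K/\sqrt n$. Summing over the intervals $[j,j+1]$, $j\in\mathbb Z$, gives two convergent geometric series and proves (i).

For (ii), choose $R$ with $\log R=(K_0+2)\sigma\sqrt{2\pi}$. The normal probability of the interval $[-\log\zeta_n,\,\log R-\log\zeta_n]$ is $(K_0+2+o(1))/\sqrt n$. Hence $\tilde P(0\le Y\le\log R)\ge n^{-1/2}$ for large $n$. On this event $e^{-\gamma'Y}\ge1/R$, which proves (ii). ∎

In an admissible mechanism, let $U_i(b_i,t)$ be $i$'s expected payoff given $b_i$ under honest reporting. Let

$$U_i^0(b_i,t_{-i})=U_i(b_i,(0,t_{-i}))\ge0$$

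be the payoff of the type whose entries are all zero. When their arguments are omitted, $W$ and $W_{-i}$ are evaluated at $(t,\rho(b))$. The VCG revenue is

$$\mathcal R=W-\sum_i(W-W_{-i})\le W.$$

**Lemma C.** *If $v=0$, every admissible mechanism satisfies*

$$U_i(b_i,t)=U_i^0(b_i,t_{-i})+E[W-W_{-i}\mid b_i],\tag{6}$$

$$E\sum_iy_i(b,t)=\sum_iEU_i^0(b_i,t_{-i})-E\mathcal R.\tag{7}$$

**Proof.** Fix $b_i$ and $t$. For $a\in[0,1]$, put $t(a)=(at_i,t_{-i})$ and

$$F(a)=E\big[f_i(\varphi(b,t(a));t_i,\rho(b))\mid b_i\big].$$

Let $a<a'$. Since $f_i$ is linear in $t_i$, incentive compatibility gives

$$(a'-a)F(a)\le U_i(b_i,t(a'))-U_i(b_i,t(a))\le(a'-a)F(a').$$

Efficiency gives the same bounds for the increment of $E[W(t(a),\rho(b))\mid b_i]$. Sum over a partition of $[0,1]$ into $j$ equal intervals. The two total increments differ by at most $(F(1)-F(0))/j$, for every $j$, so they are equal.

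Externalities are nonnegative, so $W(t(0),\pi)=W_{-i}(t,\pi)$. This proves (6). Efficiency also gives $\sum_iEU_i=EW+E\sum_iy_i$, and (7) follows. ∎

### 7.2 The upper bound

Since $X$ is finite, likelihood ratios are bounded above and away from zero. If $b'$ differs from $b$ in at most two coordinates, then for every $\theta$,

$$\|\rho(b')-\mathbf 1_\theta\|\le2\sum_{\eta\ne\theta}\frac{\rho_\eta(b')}{\rho_\theta(b')}\le K\sum_{\eta\ne\theta}L_n^{\theta\eta}(b).$$

By the triangle inequality, $D_i(b,r_i)$ satisfies a bound of the same form for every $\theta$.

In the sealed game, opponents' second-stage messages cannot depend on $r_i$. Moreover, each value of $b_i$ has probability at least $1/K$. By Lemmas A and B(i), the expected gain from any first-stage lie, before rewards, is therefore at most

$$M\,E\big[\min\{1,2n^2D_i(b,r_i)\}\mid b_i\big]\le KM\sum_\theta\sum_{\eta\ne\theta}E_\theta\min\{1,n^2L_n^{\theta\eta}\}\le KM\varepsilon_n/n.\tag{8}$$

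In the last step, pairs with $C_{\theta\eta}>C$ contribute exponentially smaller terms, and the remaining pairs have $\gamma_{\theta\eta}\le\gamma$.

Let $\hat P(\cdot|x)$ be the law of one buyer's signal given that another buyer's signal is $x$. It does not depend on $n$. With indices taken modulo $n$, put

$$\xi_i(r)=\delta_n\,\mathrm{sc}\big(\hat P(\cdot|r_i),r_{i+1}\big).$$

By (4), a lie that changes $\hat P$ costs at least $\delta_n/K$ in expected reward. Take $\delta_n$ to be a sufficiently large constant multiple of $M\varepsilon_n/n$. By (8), all such lies are then unprofitable, and $\sum_i\xi_i\le2n\delta_n\le KM\varepsilon_n$.

It remains to consider signals $x,x'$ with $\hat P(\cdot|x)=\hat P(\cdot|x')$. Let $\bar Q=\sum_\theta\lambda(\theta)Q(\cdot|\theta)$ and

$$d(\theta)=\frac{Q(x|\theta)}{\bar Q(x)}-\frac{Q(x'|\theta)}{\bar Q(x')}.$$

Then $\sum_\theta\lambda(\theta)d(\theta)Q(x''|\theta)=0$ for every $x''\in X$. Divide by $\bar Q(x'')$, and subtract the case $x''=x'$ from the case $x''=x$. This gives $\sum_\theta\lambda(\theta)d(\theta)^2=0$. So $x$ and $x'$ have proportional likelihoods. Reporting one for the other changes no posterior and leaves the buyer's own reward unchanged.

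Second-stage optimality follows from Lemma A, as in Section 6.2. This proves (a). Running the game with $s=r$ gives an admissible mechanism for every $v$, so $S_n\le KM\varepsilon_n$.

### 7.3 The lower bound

We construct a profile at which half the buyers value nothing, yet each must be paid because of what his other types could gain by lying. By scaling, take $M=1$. Let $v=0$, let $n$ be large, and fix any admissible mechanism. Fix also a pair $(\theta,\eta)$, and put

$$h=\Big\lfloor\frac{n-1}2\Big\rfloor,\qquad\omega(b)=\frac{\rho_\eta(b)}{\rho_\theta(b)}=\frac{\lambda(\eta)}{\lambda(\theta)}L_n.$$

*Step 1: the profile.* Call buyers $k\le h$ *active* and the others *idle*. In the profile $t^*$, the only nonzero entries are

$$u_{kk}(\theta)=1/h,\qquad c_{kk}^{pp}(\eta)=1\qquad(k,p\le h,\ p\ne k).$$

An assignment containing exactly $j$ of the matches $(k,k)$ with $k\le h$ has surplus $\rho_\theta\Phi(j,\omega)$, where

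$$\Phi(j,\omega)=j/h-j(j-1)\omega.$$

Since $\Phi(j+1,\omega)-\Phi(j,\omega)=1/h-2j\omega$, the largest maximizer in $\{0,\dots,h\}$ is

$$\ell(\omega)=\min\Big\{h,\ 1+\Big\lfloor\frac1{2h\omega}\Big\rfloor\Big\}.$$

This function is nonincreasing in $\omega$.

*Step 2: revenue.* At $t^*$ we have $W\le\rho_\theta$. The increment formula for $\Phi$ gives $W-W_{-k}\ge\rho_\theta(1/h-2h\omega)$ for every active $k$. Hence $\mathcal R\le\rho_\theta\min\{1,2h^2\omega\}$. By (5),

$$E\mathcal R\le E_\theta\min\{1,2h^2\omega\}.\tag{9}$$

*Step 3: the payment to an idle buyer.* Fix an idle buyer $i$, signals $x,x'$, and $\kappa>1$. Put $a=1-1/\kappa$ and $\omega'=\omega(x',b_{-i})$. We claim that

$$U_i^0(x,t^*_{-i})\ge\frac ah\,E\Big[\rho_\theta(b)\big(\ell(\kappa\omega)-\ell(\omega')\big)\ \Big|\ b_i=x\Big].\tag{10}$$

Let $\hat t_i$ be the type with $u_{ii}(\theta)=a$, with $c_{ii}^{kk}(\theta)=a/h$ for all $k\le h$, and with all other entries zero. Write $\hat t=(\hat t_i,t^*_{-i})$. At $\hat t$ it is weakly optimal to make the match $(i,i)$. With $j$ active matches, the surplus is then

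$$\rho_\theta\big[\Phi(j,\omega)+a(1-j/h)\big]=\rho_\theta\big[a+\Phi(j,\kappa\omega)/\kappa\big].$$

This is maximized at $j=\ell(\kappa\omega)$. The same $j$ is feasible without $i$, so $W-W_{-i}\le a\rho_\theta(1-\ell(\kappa\omega)/h)$. By (6),

$$U_i(x,\hat t)\le U_i^0(x,t^*_{-i})+aE\big[\rho_\theta(1-\ell(\kappa\omega)/h)\mid b_i=x\big].$$

Now let this buyer report the signal $x'$ and the payoff type whose only nonzero entry is $u_{ii}(\theta)=\epsilon>0$. Efficiency at the reported profile forces the match $(i,i)$ and at most $\ell(\omega')$ active matches. Ex post individual rationality at that profile forces $y_i\ge-\epsilon$. Incentive compatibility therefore gives

$$U_i(x,\hat t)\ge aE\big[\rho_\theta(1-\ell(\omega')/h)\mid b_i=x\big]-\epsilon.$$

Combining the two bounds and letting $\epsilon\to0$ proves (10).

*Step 4: the estimate.* Choose the pair so that $C_{\theta\eta}=C$ and $\gamma_{\theta\eta}=\gamma$, and write $\Lambda=\Lambda_{\theta\eta}$. Since $\Lambda$ is not almost surely constant, there are numbers $0<\alpha\le\beta$ and a signal $x'$ such that $X_0=\{\alpha\le\Lambda\le\beta\}$ has positive probability and $\Lambda(x')>\beta$.

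Put $\kappa=(\Lambda(x')/\beta)^{1/2}$. For $b_i\in X_0$ we have $\omega'\ge\kappa^2\omega$, so

$$\ell(\kappa\omega)-\ell(\omega')\ge\ell(\kappa\omega)-\ell(\kappa^2\omega)\ge0.$$

Let $\zeta=\alpha h^2\lambda(\eta)/\lambda(\theta)$, and consider the event

$$\mathcal E=\{b_i\in X_0,\ \ 1\le\zeta L_{n-1}\le R\}.$$

By conditional independence and Lemma B(ii), $P_\theta(\mathcal E)\ge\varepsilon_n/(Kn)$. On $\mathcal E$ we have $1\le h^2\omega\le R\beta/\alpha$. In particular $1/(2h\kappa\omega)\le h$, so for large $n$,

$$\ell(\kappa\omega)-\ell(\kappa^2\omega)\ge\frac1{2h\omega}\Big(\frac1\kappa-\frac1{\kappa^2}\Big)-1\ge\frac hK.$$

Integrate (10) over $x\in X_0$, use $U_i^0\ge0$ elsewhere, and apply (5). The result is

$$EU_i^0(b_i,t^*_{-i})\ge\varepsilon_n/(Kn).$$

There are more than $n/2$ idle buyers, so the sum in (7) is at least $\varepsilon_n/K$. By (9) and Lemma B(i), $E\mathcal R\le K\varepsilon_n/n$, which is of smaller order. The expected deficit at $t^*$ is therefore at least $\varepsilon_n/K$ for large $n$. This proves (b). ∎

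## 8 Proof of Theorem 3

### 8.1 The mechanism

For each pair $\eta\ne\theta$, choose a measurable set $X_{\theta\eta}\subseteq X$ whose probability differs in the two states. Fix $i$ and $\theta$. Since $n\ge m$, we can assign a different opponent $k(\eta)$ to each $\eta\ne\theta$. Put

$$H_{i\theta}(b_{-i})=\prod_{\eta\ne\theta}\frac{\mathbf 1\{b_{k(\eta)}\in X_{\theta\eta}\}-P_\eta(X_{\theta\eta})}{P_\theta(X_{\theta\eta})-P_\eta(X_{\theta\eta})}.$$

Then $|H_{i\theta}|\le K$. By conditional independence, $E_\theta H_{i\theta}=1$ and $E_\eta H_{i\theta}=0$ for $\eta\ne\theta$.

Given reports $(r,t)$, let $\varphi(r,t)$ and $\tau_i(r,t)$ be the VCG outcome for the bids $g_k(\cdot;t_k,\rho(r))$. Define

$$A_i(z,\pi)=\sum_{k\ne i}g_k(z;t_k,\pi)-v_i(z;\pi)-W_{-i}(t,\pi).$$

This function does not depend on $t_i$. Under the VCG rule, buyer $i$'s receipts net of the payment to his seller are $A_i(\varphi(r,t),\rho(r))$. Put

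$$a_{i\theta}(r_i,t)=E_\theta\Big[A_i\big(\varphi((r_i,b_{-i}),t),\theta\big)-A_i\big(\varphi((r_i,b_{-i}),t),\rho(r_i,b_{-i})\big)\Big],$$

$$\chi_i(r,t)=\sum_\theta H_{i\theta}(r_{-i})\,a_{i\theta}(r_i,t).$$

The expectation is over $b_{-i}$, so $a_{i\theta}$ does not depend on the signals that the others actually report. By (1), $|A_i(z,\theta)-A_i(z,\pi)|\le2n(n+1)M(1-\pi(\theta))$. Hence

$$|a_{i\theta}(r_i,t)|\le4n^2M\,E_\theta\big[1-\rho_\theta(r_i,b_{-i})\big].\tag{11}$$

Let $\bar\chi$ be the supremum of $|\chi_i|$ over all buyers and reports. By (11), $\bar\chi\le KMn^2$. The mechanism uses $\varphi$ and the transfers

$$y_i=\tau_i+\chi_i+\bar\chi.$$

It is efficient. By (2), it is ex post individually rational and its deficit is at most $2n\bar\chi$.

To check incentives, let the others be honest and let buyer $i$, of true type $t_i$, report $(r_i,t_i')$. Write $z$ for the resulting assignment, which is a function of $b_{-i}$. Conditional on $\theta$ and $b_i$, the mean of $\chi_i$ is $a_{i\theta}(r_i,(t_i',t_{-i}))$. His expected payoff conditional on $\theta$ and $b_i$ is therefore

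$$E_\theta\big[f_i(z;t_i,\theta)+A_i(z,\theta)\big]+\bar\chi=E_\theta\sum_kg_k(z;t_k,\theta)-W_{-i}(t,\theta)+\bar\chi.$$

Averaging over $\theta$ given $b_i$ yields $E[\sum_kg_k(z;t_k,\rho(b))\mid b_i]$, plus a term that his report does not affect. The honest report maximizes the integrand for every $b_{-i}$. This proves (a).

If likelihood ratios are bounded, then uniformly in $r_i$,

$$1-\rho_\theta(r_i,b_{-i})\le K\sum_{\eta\ne\theta}\min\{1,L_{n-1}^{\theta\eta}\}.$$

Lemma B(i) and (11) give $\bar\chi\le KMn^{3/2}e^{-Cn}$, which is the upper bound in (b). The lower bound was proved in Section 7.3.

### 8.2 Unbounded likelihood ratios

Take $M=1$ and $v=0$, fix an admissible mechanism, and keep the notation of Section 7.3.

*Proof of (c).* Construct $t^*$ from a pair for which $\Lambda=\Lambda_{\theta\eta}$ is unbounded. In (10), take $\kappa=2$ and a sequence of signals $x'$ with $\Lambda(x')\to\infty$. Then $\ell(\omega')\to1$ for every $b_{-i}$. Bounded convergence and (5) give

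$$EU_i^0(b_i,t^*_{-i})\ge\frac{\lambda(\theta)}{2h}E_\theta[\ell(2\omega)-1]$$

for every idle $i$. We have $\ell(2\omega)=h$ whenever $4h^2\omega\le1$. By Lemma B(i), this event has $P_\theta$-probability tending to one. Each idle buyer therefore contributes at least $\lambda(\theta)/4$ to (7) for large $n$. Since $E\mathcal R\le1$ by (9), part (c) follows.

*Proof of (d).* Let $\Theta=\{\theta,\eta\}$. We use a different profile $t^\circ$, whose only nonzero entries are

$$u_{kk}(\theta)=u_{k,h+k}(\theta)=1,\qquad c_{kk}^{pp}(\eta)=1\qquad(k,p\le h,\ p\ne k).$$

Fix $i>h$. Let $\hat t_i$ now be the type with $u_{in}(\theta)=1$, with $c_{in}^{k,h+k}(\theta)=1$ for all $k\le h$, and with all other entries zero. Put $d=h(h-1)$.

Without $i$, the maximal surplus is $h\rho_\theta$. At $(\hat t_i,t^\circ_{-i})$, an assignment can exceed this only by giving object $n$ to $i$ and object $k$ to every $k\le h$. Its surplus is then $\rho_\theta(h+1-d\omega)$. Hence

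$$W-W_{-i}=\rho_\theta(1-d\omega)^+.$$

For $w>0$, choose a signal $x$ with $P(\eta|x)/P(\theta|x)=w$, and put

$$F_0(w)=(1+w)U_i^0(x,t^\circ_{-i}),\qquad F_1(w)=(1+w)U_i\big(x,(\hat t_i,t^\circ_{-i})\big).$$

By incentive compatibility, each of these is the maximum, over all reports, of the expected payoff in state $\theta$ plus $w$ times the expected payoff in state $\eta$. Both functions are thus convex and independent of the choice of $x$.

Type $\hat t_i$ obtains only his transfer in state $\eta$, and ex post individual rationality bounds every transfer below by $-1$. Every chord of $F_1$ therefore has slope at least $-1$. By (5) and (6),

$$F_1(w)-F_0(w)=E_\theta(1-dwL_{n-1})^+.$$

Consequently,

$$\frac{F_0(2w)-F_0(w)}w\ge-1+d\,E_\theta\big[L_{n-1}\mathbf 1\{2dwL_{n-1}\le1\}\big].$$

As $w\to0$, the right side tends to $d-1$, because $E_\theta L_{n-1}=1$. By convexity, every chord of $F_0$ has slope at least $d-1$. Since $F_0\ge0$, we obtain $F_0(w)\ge(d-1)w$. Equivalently,

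$$U_i^0(x,t^\circ_{-i})\ge(d-1)P(\eta|x)\quad\text{for every }x.$$

At $t^\circ$ we have $\mathcal R\le W\le h$. By (7), the expected deficit is at least

$$(n-h)(d-1)\lambda(\eta)-h\ge n^3/K$$

for large $n$. ∎

## 9 Discussion

1. Theorem 2 determines the least subsidy up to a constant factor, and Theorem 3 does the same in case (d). For other infinite signal spaces we leave polynomial gaps. With bounded likelihood ratios, the factor multiplying $Me^{-Cn}$ has order between $n^{2\gamma+1/2}$ and $n^{5/2}$. With unbounded ratios, $S_n/M$ has order between $n$ and $n^3$.

2. The lower bounds use exact efficiency, ex post individual rationality and the full set of payoff types. They concern the worst payoff profile. At other profiles, VCG revenue may well exceed the rewards. The bounds make no claim about mechanisms that may impose ex post losses or accept some inefficiency.

3. The mechanism of Theorem 3 is incentive compatible at every fixed profile of the opponents' payoff types. We do not claim for it the stronger property of Definition 2, under which the opponents' payoff reports may vary with their signals. As in DMP, none of the results asserts that the truthful equilibrium is unique.

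4. With Gaussian signals and large $n$, an honestly reported signal almost never moves the posterior appreciably. A false report, however, can be extreme enough to outweigh all the others. Theorem 3 shows that the influence of such reports can determine the subsidy even when honest reports have almost none.
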